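\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title[Gumbel convergence rates for the Coulomb gas]{Exact Gumbel convergence rates for extremes of the planar Coulomb gas with $0<\beta\le2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\{\sigma_i\}_{1\le i\le n}$ be the planar Coulomb gas with quadratic potential at a fixed inverse temperature $0<\beta\le2$. The case $\beta=2$ is the complex Ginibre ensemble. Let $Z_n$ be $\max_i\Re\sigma_i$, rescaled by constants that involve a ratio of partition functions. We prove that the Kolmogorov and total variation distances from the law of $Z_n$ to the Gumbel law both equal
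$$\frac{(\beta+3)^2\log\log n}{4e\log n}+O\Big(\frac1{\log n}\Big).$$
The same formula without the factor $1/e$ gives the $W_1$ distance. We also show that the smallest Kolmogorov and $W_1$ distances over all affine rescalings are asymptotic to constant multiples of $1/\log n$. We identify these constants, which do not depend on $\beta$. Parallel results hold for $\max_i|\sigma_i|$.
\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60B20, 82B05

\section{Introduction}

Let $\beta>0$, put $b=\beta/2$, and let $\PP_n$ be the probability measure on $\CC^n$ with Lebesgue density $\mathcal Z_n^{-1}e^{-\phi}$, where
$$\phi(z)=b\sum_j|z_j|^2-\beta\sum_{i<j}\log|z_i-z_j|.$$
The points $\sigma_j=z_j/\sqrt n$ form the planar Coulomb gas with quadratic potential. For $\beta=2$ they are the eigenvalues of the complex Ginibre ensemble and form a determinantal point process \cite{Gin}. In this paper $\beta$ is always the inverse temperature, so $\beta=1$ does not mean the real Ginibre ensemble.

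We first recall what is known about extremes at $\beta=2$. Let $\Lambda(t)=e^{-e^{-t}}$ be the Gumbel distribution function, and use the same letter for its law. Convergence to $\Lambda$ is due to Rider \cite{Rider} for $\max_i|\sigma_i|$ and to Bender \cite{Bender} for $\max_i\Re\sigma_i$. Cipolloni, Erd\H os, Schr\"oder and Xu \cite{CESX} gave the error bound $O((\log\log n)^2/\log n)$ for the rightmost eigenvalue, and both limits were extended to complex i.i.d.\ matrices in \cite{CEX}. The exact Kolmogorov distances,
$$\frac{2\log\log n}{e\log n}(1+o(1))\qquad\text{and}\qquad\frac{25\log\log n}{4e\log n}(1+o(1)),$$
were found by Ma and Meng \cite{MM1} for the spectral radius and by Hu and Ma \cite{HM} for the rightmost eigenvalue, together with the $W_1$ distances. The paper \cite{HM}, which is our starting point, also treats real Ginibre and complex i.i.d.\ matrices. Recently Ma and Meng \cite{MM2} obtained the same Kolmogorov rates for radial potentials, still at $\beta=2$. All these rates come from determinantal or Pfaffian formulas.

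For general $\beta$, Ameur \cite{Ameur} and Thoma \cite{Thoma2} proved upper bounds for the density outside the droplet. Can, Forrester, T\'ellez and Wiegmann \cite{CFTW} predicted its asymptotics from a Gaussian fluctuation formula. The bulk of the gas with $\beta\le2$ is studied by Boursier and Lebl\'e \cite{BL}. We know of no exact convergence rate for $\beta\ne2$. To obtain one, the density at distance $\sqrt{\log n}$ from the edge (in the variables $z_j$) is needed with relative error $o(\log\log n/\log n)$, which is much more than a limit theorem requires.

Our purpose is to find the exact rates for all $0<\beta\le2$. Set
$$\kappa_n=n^{1+b(n-1/2)}e^{-bn}\,\mathcal Z_{n-1}/\mathcal Z_n .$$
We shall see that $\kappa_n$ is bounded away from $0$ and $\infty$. We neither prove nor need that it converges. Put
$$\gamma_n=\frac12\log\frac{4\pi^2\beta^{\beta-3}\kappa_n^4\,n}{(\log n)^{\beta+3}},\qquad
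\gamma_n'=\log\frac{\pi^2b^{b-1}\kappa_n^2\,n}{(\log n)^{b+1}}.$$
Write $\mathcal L(\cdot)$ for the law of a random variable and $d_{\rm TV}$ for the total variation distance. The Kolmogorov distance $d_{\rm K}$ and the Wasserstein distance $W_1$ are the $L^\infty$ and $L^1$ distances between distribution functions.

\begin{thm}\label{T1}
Fix $0<\beta\le2$ and let
$$Z_n=\sqrt{2\beta n\gamma_n}\Big[\max_i\Re\sigma_i-1-\sqrt{\frac{\gamma_n}{2\beta n}}\Big].$$
Then $d_{\rm K}(\mathcal L(Z_n),\Lambda)$ and $d_{\rm TV}(\mathcal L(Z_n),\Lambda)$ both equal
$$\frac{(\beta+3)^2\log\log n}{4e\log n}+O\Big(\frac1{\log n}\Big),$$
and
$$W_1(\mathcal L(Z_n),\Lambda)=\frac{(\beta+3)^2\log\log n}{4\log n}+O\Big(\frac1{\log n}\Big).$$
\end{thm}

The largest modulus behaves in the same way.

\begin{thm}\label{T2}
Fix $0<\beta\le2$ and let
$$Y_n=\sqrt{2\beta n\gamma_n'}\Big[\max_i|\sigma_i|-1-\sqrt{\frac{\gamma_n'}{2\beta n}}\Big].$$
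The conclusions of Theorem \ref{T1} hold for $Y_n$, with $(\beta+3)^2/4$ replaced by $(\beta+2)^2/8$.
\end{thm}

For $\beta=2$ one has $\mathcal Z_n=\pi^n\prod_{k\le n}k!$, so $\kappa_n=(2\pi^3)^{-1/2}+O(1/n)$. Then $\gamma_n,\gamma_n'$ agree with the constants of \cite{HM} up to $O(1/n)$, and we recover the values $25/4$ and $2$. Theorem \ref{T3} in the last section determines the smallest $d_{\rm K}$ and $W_1$ over all affine rescalings. That statement does not involve $\kappa_n$, and its Kolmogorov part also covers the rightmost real Ginibre eigenvalue. To our knowledge, Theorem \ref{T3} and the total variation rates are new even at $\beta=2$.

We use the following notation. Throughout, $n$ is large, and $c,C$ are positive constants that may depend on $\beta$. Put $R=\sqrt n$, $d(z)=(|z|-R)_+$ and
$$X=\sum_j\delta_{z_j},\qquad \mu=\pi^{-1}\one_{|z|\le R}\,d^2z,\qquad \xi=X-\mu,\qquad N(x)=X(B(x,1)).$$
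We write $X(g)=\sum_jg(z_j)$, and $\rho$ is the density of $\EE_nX$. The relation $U\prec a$, or $U=O_\prec(a)$, means that $\|U\|_p\le C_pa$ for every $p<\infty$, uniformly in $n$ and all other parameters. A quantity is \emph{negligible} if it is $O((\log n)^{-K})$ for every $K$. A positive function $\omega$ is \emph{tame} if $\omega(x)\le C\omega(y)$ whenever $|x-y|\le1$.

Here is the idea of the proof. In \cite{HM} a gap probability is controlled by the trace and the Hilbert--Schmidt norm of a kernel. We replace the trace estimate by
$$\rho(R+L)=\kappa_n(2L)^{-b}e^{-\beta L^2}(1+O(L^{-2})),\qquad L\asymp\sqrt{\log n}.$$
To prove it we push the gas away from the exterior particle, following the transport method of \cite{LS}; see also \cite{BBNY}. The remainder in the exponent has size $1/L$ but mean $O(L^{-2})$, which gives the required precision. We replace the Hilbert--Schmidt estimate by a decoupling statement, proved by comparing an extreme particle with the many particles nearer to the edge.

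Both steps rest on a Poincar\'e inequality, and only that inequality requires $\beta\le2$. It is not ours. For $\beta=2$ it is due to Chafa\"\i\ \cite{Chafai} and Suzuki \cite{Suzuki}, and the removal of poles that handles smaller exponents appears in Rosenzweig \cite{Ros}.

Section 2 contains these estimates, Section 3 proves Theorems \ref{T1} and \ref{T2}, and Section 4 optimizes the scaling constants.

\section{Preparatory estimates}

\subsection{The Poincar\'e inequality and particle counts}

Let $\Omega\subset\CC^n$ be the set of configurations with distinct points. We include the short proof of the next lemma for completeness.

\begin{lem}\label{poin}
Let $F$ be real, symmetric and locally Lipschitz on $\Omega$, with $F,|\nabla F|\in L^2(\PP_n)$. Then $\Var F\le\frac2\beta\EE_n|\nabla F|^2$. If also $F\in L^p$ with $p\ge2$, then $\|F-\EE_nF\|_p\le C_p\|\,|\nabla F|\,\|_p$.
\end{lem}

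\begin{proof}
We use H\"ormander's theorem \cite[Lemma 4.4.1]{Hor}. If the complex Hessian of $\phi$ is at least $bI$ on a pseudoconvex open set, every $\bar\partial$-closed $(0,1)$-form $g\in L^2(e^{-\phi})$ equals $\bar\partial u$ for some $u$ with $\int|u|^2e^{-\phi}\le\frac2b\int|g|^2e^{-\phi}$.

The set $\Omega$ is the complement of a hypersurface, hence pseudoconvex, and the complex Hessian of our $\phi$ is $bI$ there. So $F=H+u$, with $H$ holomorphic on $\Omega$ and $\|u\|_2^2\le\beta^{-1}\EE_n|\nabla F|^2$. By averaging over permutations we may take $H$ and $u$ symmetric.

Near a point where only $z_1$ and $z_2$ coincide, the Laurent series of $H$ in $z_1-z_2$ contains only even powers. Negative powers cannot occur, because $|z_1-z_2|^{\beta-4}$ is not locally integrable. The rest of $\Omega^c$ has complex codimension two, so $H$ is entire.

Rotation invariance now gives $\EE_nH=H(0)$ and $\EE_nH^2=H(0)^2$. Hence $\Var\Re H=\Var\Im H=\Var\Im u$, the last equality because $F$ is real. Therefore
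$$\sqrt{\Var F}\le\|\Im u\|_2+\|\Re u\|_2\le\sqrt2\|u\|_2,$$
which is the first claim. Applied to $|F|^{p/2}$, it gives
\begin{equation}\label{iter}
\EE_n|F|^p\le(\EE_n|F|^{p/2})^2+C_p\EE_n\big[|F|^{p-2}|\nabla F|^2\big].
\end{equation}
By Young's inequality, $\|F\|_p\le C_p(\|F\|_{p/2}+\|\,|\nabla F|\,\|_p)$. Iterating this for centered $F$ proves the second claim.
\end{proof}

As a function of one particle, $e^{-\phi}$ is proportional to $q(x)=e^{-b|x|^2}\prod_i|x-a_i|^\beta$. The function $y\mapsto q(y)e^{b|y-x|^2}$ is subharmonic, as used in \cite{Ameur}, and it stays so after division by $|y-a_1|^\beta$. Averaging over $|y-x|\le1$, respectively over $2\le|y-x|\le3$, gives
\begin{equation}\label{sub}
q(x)\le C\int_{B(x,1)}q,\qquad q(x)\le C|x-a_1|^\beta\int_{B(a_1,4)}q\quad\text{if }|x-a_1|\le1.
\end{equation}
We also have the identity
\begin{equation}\label{rho}
\rho(w)=n\frac{\mathcal Z_{n-1}}{\mathcal Z_n}e^{-b|w|^2}|w|^{\beta(n-1)}M(|w|),\qquad M(s)=\EE_{n-1}\prod_j|1-z_j/s|^\beta.
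\end{equation}
By rotation invariance and Hardy's convexity theorem for circular means, $M$ is nonincreasing and $\log M$ is convex in $\log s$. Taylor's formula turns \eqref{rho} into
\begin{equation}\label{rho2}
\rho(R+s)=\kappa_nR^{-b}M(R+s)e^{-\beta s^2}(1+O(n^{-1/3})),\qquad |s|\le2\log n.
\end{equation}

Bounds like those of the next lemma are known from \cite{Thoma1,Thoma2}. The proof uses Thoma's isotropic averaging.

\begin{lem}\label{count}
We have $\rho(x)\le Ce^{-bd(x)^2}$ and $\|N(x)\|_p\le C_pe^{-c_pd(x)^2}$ for all $x$ and $p$.
\end{lem}

\begin{proof}
Let $m_*=\sup_x\EE_nN(x)$ and $U=\sum_je^{-|z_j-x|}$. Then $\EE_nU\le Cm_*$ and $|\nabla\sqrt U|\le1/2$. Lemma \ref{poin}, applied to $\sqrt U$, yields $\|X(B(x,10))\|_k\le C_0m_*+C_k$, with $C_0$ independent of $k$.

Move $k$ particles lying in $B(x,1)$ by independent, uniformly oriented vectors of length $9$. On average each of their mutual log-distances increases by at least $\log(9/2)>1$, their log-distances to the other particles do not decrease, and each squared modulus increases by $81$. By Jensen's inequality and translation invariance of Lebesgue measure,
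$$\EE_n\big[N(x)(N(x)-1)\cdots(N(x)-k+1)\big]\le e^{81bk-bk(k-1)}\EE_nX(B(x,10))^k.$$
Thus $m_*-k\le e^{b(82-k)}(C_0m_*+C_k)$. A large fixed $k$ gives $m_*\le C$, and so $N(x)\prec1$.

Now \eqref{sub} gives $\rho\le C$. By \eqref{rho} and the monotonicity of $M$, we have $\rho(R+s)\le\rho(R)e^{-bs^2}$ for $s\ge0$. Finally, $\|N(x)\|_p\le\|N(x)\|_{2p}(\EE_nN(x))^{1/(2p)}$.
\end{proof}

Let $\omega$ be tame, and let $V$ be a random function with $\sup_{B(x,1)}|V|\prec(1+d(x))^C$. Cover the plane by unit discs and apply the inequalities of Minkowski and H\"older. Lemma \ref{count} then gives
\begin{equation}\label{sum}
X(\omega|V|)\prec\int\omega\,(1+d)^{-K}\,d^2z\qquad\text{for every fixed }K\ge0.
\end{equation}

\subsection{Linear statistics and Palm measures}

For $a:\CC\to\CC$ put $K_a(x,y)=\frac{a(x)-a(y)}{x-y}$ and
$$W[a]=\sum_j\big(a(z_j)\partial_j\phi-\partial a(z_j)\big)=b\sum_ja(z_j)\bar z_j-b\sum_{i<j}K_a(z_i,z_j)-X(\partial a).$$
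If $a$ and $\nabla a$ are bounded, integration by parts gives the Ward identity $\EE_nW[a]=0$; compare \cite{AHM}.

\begin{lem}\label{lin}
If $g\in C^2$ and $|\nabla g|\le\omega$ with $\omega$ tame, then
$$\xi(g)\prec\|g\|_{L^\infty}+\|\omega\|_{L^2}+\|\nabla^2g\|_{L^1}.$$
\end{lem}

\begin{proof}
Lemma \ref{poin} and \eqref{sum} give $X(g)-\EE_nX(g)\prec\|\omega\|_{L^2}$, even if $g$ is only Lipschitz. It remains to bound the mean. Let $m(\tau)=\EE_nX(B(0,\sqrt\tau))$, so that $0\le m'\le C$. We first claim that
\begin{equation}\label{S}
S(w):=\EE_n\sum_{i\ne j}\frac1{(w-z_i)(w-z_j)}=\frac{m(|w|^2)^2}{w^2}+O(1).
\end{equation}
Write $1/z=k_0+k_1$, where $k_1(z)=\bar z$ for $|z|\le1$ and $k_1(z)=1/z$ otherwise. Put $U_l=\sum_jk_l(w-z_j)$. Then $\EE_n(U_0+U_1)=m(|w|^2)/w$ and
$$S=\EE_n(U_1^2+2U_0U_1)+\EE_n\sum_{i\ne j}k_0(w-z_i)k_0(w-z_j)-(k_1^2+2k_0k_1)*\rho .$$
We have $U_1-\EE_nU_1\prec1$ and
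$$|U_0|\le N(w)^{1/3}\Big(\sum_j|k_0(w-z_j)|^{3/2}\Big)^{2/3}.$$
By H\"older's inequality, the first term of $S$ is $(\EE_n(U_0+U_1))^2+O(1)$. The second is $O(1)$, since \eqref{sub} and Lemma \ref{count} bound the two-point density. In the third, $k_1^2+2k_0k_1+\partial k_1$ is bounded and supported in the unit disc. Moreover $\partial k_1*\rho$ is an average over a unit disc of the bounded function $\partial(m(|w|^2)/w)$. This proves \eqref{S}.

Take $a(z)=zf(|z|^2)$ with $f\in C_c^\infty[0,\infty)$. The Cauchy--Pompeiu formula gives
$$K_a(x,y)=-\frac1\pi\int\frac{w^2f'(|w|^2)}{(x-w)(y-w)}\,d^2w.$$
The function $w^2S(w)$ is radial and $f$ is arbitrary. So the Ward identity says that, for almost every $\tau=|w|^2$,
$$b\int_0^\tau s\,dm(s)-\frac b2w^2S(w)=m(\tau)-\tau m'(\tau).$$
Put $I(\tau)=\int_0^\tau(m(s)-s)\,ds$. By \eqref{S}, the last identity becomes
\begin{equation}\label{ode}
\tfrac12I'(\tau)^2+I(\tau)=O(\tau).
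\end{equation}

In particular $I\le C\tau$. Lemma \ref{count} gives $|I'(n)|\le CR$, so $|I(n)|\le Cn$. The function $-I(\tau)/\tau$ is at most $\tau/2$. If it has a positive maximum $A$ at an interior point $\tau$ of $(0,n)$, then $I'(\tau)=-A$, and \eqref{ode} gives $\frac34A\tau\le A\tau-A^2/2\le C\tau$. Hence $|I(\tau)|\le C\tau$ on $[0,n]$.

Let $I_*(\tau)=\int_0^\tau(m(s)-\min(s,n))\,ds$. Using the decay of $\rho$ for $\tau>n$, we get $|I_*(\tau)|\le C\min(\tau,n)$. Let $\hat g(\tau)$ be the mean of $g$ over $|z|^2=\tau$. Two integrations by parts give $\EE_n\xi(g)=\int_0^\infty\hat g''I_*\,d\tau$. Since $\tau^2\hat g''$ is the circular mean of $z^2\partial^2g$, this integral is $O(\|\nabla^2g\|_{L^1})$.
\end{proof}

\begin{lem}\label{low}
For $-2\le s\le2\log n$ we have $\rho(R+s)\ge e^{-C(1+s^2)}$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lin} to a fixed bump function dilated to the disc $B(R-A,A)$. This gives $\int g\rho\ge cA^2-C$. For a large constant $A$ there is therefore $s_1\in[R-2A,R]$ with $\rho(s_1)\ge c$. Put $s_2=R+s$ and $s_0=s_1^2/s_2$. The convexity of $\log M$ and \eqref{rho} give $\rho(s_0)\rho(s_2)\ge\rho(s_1)^2e^{-b(s_2-s_0)^2}$, and $\rho(s_0)\le C$.
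\end{proof}

Given a particle at $w$, the other $n-1$ particles have the Palm law
$$d\PP^w=M(|w|)^{-1}\prod_j|1-z_j/w|^\beta\,d\PP_{n-1}.$$
Precisely, if $\hat z^j$ is $z$ with $z_j$ deleted and $F\ge0$ is symmetric in its second argument, then
\begin{equation}\label{camp}
\EE_n\sum_jF(z_j,\hat z^j)=\int\rho(w)\,\EE^wF(w,\cdot)\,d^2w.
\end{equation}
For symmetric $F\ge0$ on $\CC^{n-1}$ we have
\begin{align}
\EE^xF&\le C\,\EE_n\sum_j\one_{|z_j-x|\le1}F(\hat z^j),&&|x|=R-2,\label{palm1}\\
\EE^wF&\le\frac{M(R-2)}{M(|w|)}\sup_{|x|=R-2}\EE^xF,&&|w|>R-2.\label{palm2}
\end{align}
The first bound follows from \eqref{sub} and Lemma \ref{low}. For the second, $\prod_j|1-z_j/w|^\beta$ is subharmonic in $1/w$, so it is at most its Poisson average over the circle of radius $R-2$.

We call $\PP_n$, $\PP_{n-1}$ and the laws $\PP^x$ with $|x|=R-2$ the \emph{reference laws}. We keep $R,d,\mu$ unchanged for all of them. \emph{The bound on $N(x)$, the estimate \eqref{sum} and Lemma \ref{lin} hold under every reference law.} For $\PP_{n-1}$, replacing $n$ by $n-1$ changes $\mu(g)$ by at most $\|g\|_{L^\infty}$. For $\PP^x$, use \eqref{palm1} and the Cauchy--Schwarz inequality. Deleting a particle lowers all counts and changes $X(g)$ by at most $\|g\|_{L^\infty}$.

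\subsection{The density outside the droplet}

Fix a smooth radial function $0\le\chi\le1$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Let $\log_*z$ be the smooth radial function with $2\partial\log_*z=(1-\chi(z))/z$ that equals $\log|z|$ for $|z|\ge1$. Note that $\log_*z\ge\log|z|$.

In this subsection $|w|=R+L$ and $L_0\le L\le2\log n$, where $L_0$ is a large constant. Set
$$h(z)=\log_*\frac{2(z-w)}L+\log\frac L{2|w|},\qquad v=2\bar\partial h,\qquad r(z)=L+|z-w|.$$
Then $h\ge\log|1-z/w|$. Outside $B(w,L/2)$ equality holds and $v=1/(\bar z-\bar w)$. Moreover $|\nabla^kv|\le C_kr^{-k-1}$. Expanding $v$ in powers of $\bar z$ gives
$$\mathcal D:=b\,\mu(|v|^2)=-b\log(1-n/|w|^2),\qquad e^{\mathcal D}=(R/2L)^b(1+O(L/R)).$$

Suppose that $|a|\le C/r$ and $|\nabla a|\le C/r^2$. Then
\begin{equation}\label{K}
|K_a(x,y)|\le\frac C{r(x)r(y)}.
\end{equation}
Indeed, if $|x-y|\le r(x)/2$ we use the bound on $\nabla a$. Otherwise $|x-y|\ge\frac13\max(r(x),r(y))$ and we use the bound on $a$.

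Define
$$g_x^0(y)=\frac{1-\chi(x-y)}{x-y},\qquad g_x^s(y)=(1-\chi(x-y))\frac{v(x)-v(y)}{(x-y)^s}\quad(s=1,2).$$
The same two cases give
$$|\nabla_x^k\nabla_y^lg_x^s(y)|\le C_{k,l}\,r(x)^{-s}\big[(1+|x-y|)^{-1-l}+r(y)^{-1-l}\big].$$
Apply Lemma \ref{lin} to $\nabla_x^kg_x^s$ for $k\le3$, and then the embedding $W^{3,1}\subset L^\infty$ in the variable $x$. Under every reference law we obtain
\begin{equation}\label{fields}
\sup_{x'\in B(x,1)}|\xi(g^s_{x'})|\prec r(x)^{-s},\qquad s=0,1,2.
\end{equation}

Next we compute the integrals against $\mu$. From
$$\int\frac{\bar y^k}{x-y}\,d\mu(y)=\frac{\min(|x|,R)^{2k+2}}{(k+1)x^{k+1}}$$
and the power series of $v$ we get
\begin{equation}\label{muK}
\mu(K_v(x,\cdot))=v(x)\bar x-\overline{\log(1-x/w)},\qquad|x|\le R.
\end{equation}
Applying $\partial_x$ shows that $\int\frac{v(x)-v(y)}{(x-y)^2}d\mu(y)$ vanishes for $|x|<R$. For $|x|>R$, expansion in powers of $y/x$ shows that it equals $nx^{-2}(v(x)-v(n/\bar x))$. This is $O((1+d(x))^2r(x)^{-2})$ by \eqref{K}. Also $\mu(g_x^0)=\bar x+O(1+d(x))$. So, with $E(x)=\bar x-X(g_x^0)$, the function
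\begin{equation}\label{V}
V(x)=|E(x)|+r(x)^2|X(g_x^2)|+N(x)
\end{equation}
satisfies the hypothesis of \eqref{sum} under every reference law.

\begin{lem}\label{ani}
Let $\mathcal A=2\Re W[v]-\beta X(h)$. Then $\mathcal A\prec1/L$ under every reference law, and $|\EE_{n-1}\mathcal A|\le Ce^{-cL^2}$.
\end{lem}

\begin{proof}
We first work under $\PP_n$ or $\PP_{n-1}$. By the Ward identity, $\EE\mathcal A=-\beta\EE X(h)$. The circular mean of $\log|1-z/w|$ is $\log^+|z/w|\le\one_{d\ge L}\,d/R$. The function $h-\log|1-z/w|$ is supported in $\{d\ge L/2\}$ and has integral $O(L^2)$. Lemma \ref{count} therefore gives $|\EE\mathcal A|\le Ce^{-cL^2}$.

Write $\mathcal A=\mathcal A_0+\mathcal A_1$, where $\mathcal A_0=-\beta\Re\sum_{i<j}\chi(z_i-z_j)K_v(z_i,z_j)$.

{\bf Estimate on $\mathcal A_1$.} In $\partial_j\mathcal A_1$ the term $b\overline{v(z_j)}$ cancels against $\beta\partial h(z_j)$. With all functions evaluated at $z_j$, what remains is
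$$\partial_j\mathcal A_1=b\,E\,\partial v+b\,\overline{E\,\bar\partial v}+bX(g^2_{z_j})+O(r^{-2}N).$$
Hence $|\nabla\mathcal A_1|^2\le CX(r^{-4}V^2)\prec L^{-2}$, and Lemma \ref{poin} gives $\mathcal A_1-\EE\mathcal A_1\prec1/L$.

{\bf Estimate on $\mathcal A_0$.} Put $F=\mathcal A_0-\EE\mathcal A_0$, $N_i=X(B(z_i,5))$ and $Q^2=\sum_ir(z_i)^{-4}N_i^2$. By \eqref{sum}, $Q\prec1/L$. The Cauchy--Schwarz inequality gives
$$|\nabla F|^2\le C\sum_{i\ne j}r(z_i)^{-4}N_i\frac{\one_{|z_i-z_j|\le1}}{|z_i-z_j|^2}.$$
Moving $z_j$ within $B(z_i,4)$ leaves $N_i$ unchanged and changes $F$ by at most $Cr(z_i)^{-2}N_i$. Apply the second bound in \eqref{sub} to the variable $z_j$. Since $|z|^{\beta-2}$ is locally integrable, we obtain
$$\EE\big[|F|^{p-2}|\nabla F|^2\big]\le C\,\EE\big[Q^2(|F|+CQ)^{p-2}\big],\qquad p\ge2.$$
The case $p=2$ and Lemma \ref{poin} give $\|F\|_2\le C/L$. By \eqref{iter} and Young's inequality, $\|F\|_p\le C_p(\|F\|_{p/2}+\|Q\|_p)$. Thus $F\prec1/L$.

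{\bf The laws $\PP^x$.} If $|z_j|\le R$, then $\partial v(z_j)=0$, and \eqref{muK} gives
\begin{align*}
\mathcal A(z)-\mathcal A(\hat z^j)&=-\beta\Re\Big[\sum_{i\ne j}K_v(z_j,z_i)-\mu(K_v(z_j,\cdot))\Big]\\
&=-\beta\Re\,\xi(g^1_{z_j})+O(L^{-2}N(z_j)).
\end{align*}
The claim now follows from \eqref{palm1}, \eqref{fields} and the bound under $\PP_n$.
\end{proof}

For a vector field $a$, let $J_a=|1+\partial a|^2-|\bar\partial a|^2$ be the Jacobian of $z\mapsto z+a(z)$. The cost of moving all particles by $a$ is
$$\Xi[a]=\phi\big((z_j+a(z_j))_j\big)-\phi(z)-X(\log J_a).$$

\begin{lem}\label{cost}
Let $a=\pm v+\zeta$ with $|\zeta|\le Cr^{-3}$ and $|\nabla\zeta|\le Cr^{-4}$. Assume that $\zeta=0$ or $L\ge(\log n)^{1/3}$. Then, under every reference law,
$$\Xi[a]\mp\beta X(h)-\mathcal D\prec1/L.$$
If $L\ge(\log n)^{1/3}$, then also $\EE_{n-1}\big[\Xi[v]-\beta X(h)-\mathcal D\big]=O(L^{-2})$.
\end{lem}

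\begin{proof}
Each distance $|z_i-z_j|$ is multiplied by $|1+K_a(z_i,z_j)|$. Taylor's formula and \eqref{K} give
$$\Xi[a]=2\Re W[a]+bX(|a|^2)+b\Re\sum_{i<j}K_a(z_i,z_j)^2+O\big(X(r^{-3})^2+X(r^{-4})\big).$$
The error is $\prec L^{-2}$ by \eqref{sum}. Also $|a|^2=|v|^2+O(r^{-4})$, and $\xi(|v|^2)\prec L^{-2}$ by Lemma \ref{lin}. Hence
\begin{equation}\label{expand}
\Xi[a]\mp\beta X(h)-\mathcal D=\pm\mathcal A+2\Re W[\zeta]+b\Re\sum_{i<j}K_a^2+O_\prec(L^{-2}).
\end{equation}

Separating close pairs with $\chi$ gives $|W[\zeta]|\le CX(r^{-3}V)\prec1/L$. Next, $K_a^2=K_{a'}K_v+K_\zeta^2$ with $a'=v\pm2\zeta$. By symmetry in $i$ and $j$,
$$\sum_{i<j}K_{a'}K_v=\sum_ja'(z_j)X(g^2_{z_j})+O(X(r^{-4}N))=O(X(r^{-3}V))\prec1/L.$$
The proof of \eqref{K} gives $|K_\zeta(x,y)|\le C(r(x)^{-2}+r(y)^{-2})/(r(x)r(y))$. Therefore
$$\sum_{i<j}|K_\zeta|^2\le CX(r^{-6})X(r^{-2})\prec L^{-4}\log n,$$
and $L^{-4}\log n\le1/L$ when $L^3\ge\log n$. With Lemma \ref{ani}, this proves the first claim.

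For the second claim it remains to bound $\EE_{n-1}\sum_{i<j}K_v^2$. If $|x|,|y|\le R+L/4$, then $K_v(e^{i\theta}x,e^{i\theta}y)$ is a power series in $e^{-i\theta}$ without constant term. By rotation invariance, such pairs contribute zero. The other pairs contribute at most
$$C\,\EE_{n-1}\big[X(r^{-2}\one_{d\ge L/4})X(r^{-2})\big]\le CL^{-8}(\log n)^2\le CL^{-2}.$$
Here we used $\one_{d\ge L/4}\le CL^{-8}(1+d)^8$ and \eqref{sum}.
\end{proof}

\begin{prop}\label{dens}
We have $c\le\kappa_n\le C$ and
\begin{equation}\label{ratio}
M(R-2)\le CL^bM(R+L),\qquad1\le L\le2\log n.
\end{equation}
For $2(\log n)^{1/3}\le L\le\log n$,
\begin{equation}\label{density}
\rho(R+L)=\kappa_n(2L)^{-b}e^{-\beta L^2+\epsilon(L)}(1+O(n^{-1/3})),
\end{equation}
where $\epsilon=\epsilon_n$ is Lipschitz and $|\epsilon(L)|+|\epsilon'(L)|\le CL^{-2}$ almost everywhere.
\end{prop}

\begin{proof}
The map $T(z)=z+v(z)$ is a diffeomorphism of $\CC$ when $L_0$ is large. We let it act on each particle, and we put
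$$\mathcal R=\beta X(h\circ T)-\Xi[v]-\mathcal D,\qquad\mathcal G=\{|\mathcal R|\le1,\ X(B(w,3L/4))=0\}.$$
Since $h\circ T=h+|v|^2+O(r^{-4})$, we have
$$\mathcal R=-(\Xi[v]-\beta X(h)-\mathcal D)+O_\prec(L^{-2}).$$
By Lemmas \ref{cost} and \ref{count}, $\mathcal R\prec1/L$ and $\PP_{n-1}(\mathcal G^c)\le CL^{-4}$. A configuration in $T\mathcal G$ has no particle in $B(w,L/2)$, so $e^{\beta X(h)}=\prod_j|1-z_j/w|^\beta$ there. Changing variables gives
\begin{equation}\label{transport}
e^{-\mathcal D}M(R+L)\,\PP^w(T\mathcal G)=\EE_{n-1}[e^{\mathcal R}\one_{\mathcal G}]=1+\EE_{n-1}\mathcal R+O(L^{-2}).
\end{equation}
We now fix $L_0$ so large that the right side is at least $1/2$. Then $M(R+L)\ge c(R/L)^b$.

Take $L=L_0$. By \eqref{rho2} and Lemmas \ref{count} and \ref{low}, $M(R-2)\le CM(R+L_0)$. Put $\mathcal R'=\Xi[-v]+\beta X(h)-\mathcal D$. Lemma \ref{cost} and \eqref{palm2} give $\EE^w|\mathcal R'|\le C$. By a change of variables, the bound $h\ge\log|1-z/w|$ and Jensen's inequality,
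$$1=\EE_{n-1}e^{-\Xi[-v]}\ge e^{-\mathcal D}M(R+L_0)\,\EE^we^{-\mathcal R'}\ge cR^{-b}M(R+L_0).$$
Thus $M(R-2)\asymp M(R+L_0)\asymp R^b$. This proves \eqref{ratio}, and \eqref{rho2} at $s=L_0$ gives $\kappa_n\asymp1$.

Now let $(\log n)^{1/3}\le L\le2\log n$. Lemma \ref{cost} gives $\EE_{n-1}\mathcal R=O(L^{-2})$. We have $T^{-1}(z)=z-v(z)+\zeta(z)$ with $\zeta=v-v\circ T^{-1}$, and this $\zeta$ satisfies the hypotheses of Lemma \ref{cost}. Hence, under every reference law,
$$\mathcal R\circ T^{-1}=\beta X(h)+\Xi[-v+\zeta]-\mathcal D\prec1/L.$$
Outside $T\mathcal G$, either $|\mathcal R\circ T^{-1}|>1$ or $B(w,7L/8)$ contains a particle. So $(T\mathcal G)^c$ has probability $O(L^{-4})$ under every reference law. By \eqref{palm2} and \eqref{ratio}, $\PP^w(T\mathcal G)=1-O(L^{-3})$. Then \eqref{transport} shows that
$$\epsilon(L):=\log M(R+L)-\mathcal D=O(L^{-2}),$$
and \eqref{density} follows from \eqref{rho2}.

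Finally, use the variable $y=R\log(1+L/R)$. The function $\log M$ is convex in $y$, and $\mathcal D=-b\log(1-e^{-2y/R})$ has second derivative at most $b/y^2$. So $\epsilon+Cy_0^{-2}(y-y_0)^2$ is convex and $O(y_0^{-2})$ on $[y_0-1,y_0+1]$. Its one-sided derivatives at $y_0$ are therefore $O(y_0^{-2})$.
\end{proof}

\subsection{Decoupling of an exterior particle}

As in the Stein--Chen method \cite{BHJ}, we compare the Palm laws with the original law.

\begin{prop}\label{dec}
Fix $\delta>0$. Let $\nu$ be a probability measure on $\{\delta\sqrt{\log n}\le d\le\log n\}$ with $\sup_x\nu(B(x,1))\le n^{-1/5}$. Let $0\le\Theta\le1$ be a function of the restriction of $X$ to $\{d\ge\delta\sqrt{\log n}\}$. Then
$$\int\EE^w\Theta\,\nu(dw)-\EE_n\Theta$$
is negligible, uniformly in $\nu$ and $\Theta$.
\end{prop}

\begin{proof}
Put $H=(\log n)^{1/4}$ and $w^*=(R+H)w/|w|$. For $x\in B(w^*,1)$ define
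$$u(z)=\log_*(z-w)-\log_*(z-x)-\log|w/x|,\qquad G_{w,x}=\frac{M(|x|)}{M(|w|)}e^{\beta\min(X(u),H)}.$$
We have $\mu(u)=nu(0)=0$ and $\|u\|_{L^\infty}\le C\log\log n$. For $k=1,2$,
\begin{equation}\label{u}
|\nabla^ku(z)|\le C\big[(1+|z-w|)^{-k}+(1+|z-x|)^{-k}\big]\min\Big(1,\frac{\log n}{1+|z-w|}\Big).
\end{equation}
Lemma \ref{lin} gives $X(u)\prec\log\log n$ under the reference laws.

Let $\mathcal B$ be the event $N(w)+N(x)\ge1$. By \eqref{palm2} and \eqref{ratio}, passing from the reference laws to $\PP^w$ or $\PP^x$ costs a factor at most $C\log n$. So $\PP^w(X(u)>H)$ is negligible, and $\mathcal B$ has probability $O(e^{-cH^2})$ under both laws. Outside $\mathcal B$ we have $G_{w,x}\le d\PP^w/d\PP^x$, with equality if $X(u)\le H$. Consequently
\begin{equation}\label{RN}
\EE^x\Big|G_{w,x}-\frac{d\PP^w}{d\PP^x}\Big|\le\PP^w(\mathcal B)+\PP^w(X(u)>H)+Ce^{\beta H}\PP^x(\mathcal B)\log n,
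\end{equation}
which is negligible.

Let $\eta=\chi/\int\chi$, and define on $\CC^n$
$$U=\int\sum_j\frac{\eta(z_j-w^*)}{\rho(z_j)}G_{w,z_j}(\hat z^j)\,\nu(dw).$$
Deleting a particle in $B(w^*,1)$ does not change $\Theta$. So, by \eqref{camp} and \eqref{RN}, both $\EE_n[U\Theta]-\int\EE^w\Theta\,\nu(dw)$ and $\EE_nU-1$ are negligible. It now suffices to show that $\Var U\le n^{-c}$.

By Lemma \ref{low} and \eqref{ratio}, $e^{\beta H}M(|x|)/(\rho(x)M(|w|))\le n^{o(1)}$. By \eqref{rho}, the logarithm of this factor has $x$-gradient $O(H)$. At $x=z_j$ we also have
$$2\partial_x\sum_{i\ne j}u(z_i)=-\xi(g_x^0)-1/x.$$
Derivatives in the other particles are bounded by \eqref{u}. Put $\psi(z)=(1+|z|)^{-2}$ and recall that $|w-x|\le2\log n$. We obtain, for every $i$,
$$|\nabla_iU|\le n^{o(1)}\int U_w\,\psi(z_i-w)\,\nu(dw),\qquad U_w=1+N(w^*)+\sup_{x\in B(w^*,1)}|\xi(g_x^0)|.$$
Here $U_w\prec1$ by \eqref{fields}. Expand the square and apply Lemma \ref{poin}, \eqref{sum} and Young's convolution inequality:
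$$\Var U\le n^{o(1)}\|\psi*\nu\|_{L^2}^2\le n^{o(1)}\|\psi\|_{L^{4/3}}^2\|\eta*\nu\|_{L^{4/3}}^2\le n^{-1/10+o(1)}.$$
We used $\psi\le C\psi*\eta$ and $\|\eta*\nu\|_{L^\infty}\le Cn^{-1/5}$.
\end{proof}

\section{Proofs of Theorems \ref{T1} and \ref{T2}}

We treat the two statistics together.
\begin{itemize}
\item For the rightmost particle, put $S_n=\max_i\Re\sigma_i$, $A_L=\{\Re z>R+L\}$, $\alpha=(\beta+3)/4$, $\vartheta=1$ and $\gamma_n^*=\gamma_n$.
\item For the largest modulus, put $S_n=\max_i|\sigma_i|$, $A_L=\{|z|>R+L\}$, $\alpha=(\beta+2)/4$, $\vartheta=2$ and $\gamma_n^*=\gamma_n'$.
\end{itemize}
Given $\gamma=\gamma_n^*+O(1)$, let $F$ be the distribution function of
$$Z=\sqrt{2\beta n\gamma}\Big[S_n-1-\sqrt{\frac\gamma{2\beta n}}\Big].$$
Set $L=L(t)=\sqrt{\gamma/(2\beta)}\,(1+t/\gamma)$ and $\lambda(t)=\int_{A_L}\rho$. Then $F(t)=\PP_n(X(A_L)=0)$. Finally, let $\ell_n=10\log\log n$. All three distances will be read off from the next proposition.

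\begin{prop}\label{key}
We have $\lambda(0)\asymp1$. If $\gamma=\gamma_n^*$, then
\begin{equation}\label{l0}
\lambda(0)=1+\delta_n+O\Big(\frac1{\log n}\Big),\qquad\delta_n=\frac{4\alpha^2\log\log n}{\vartheta\log n}.
\end{equation}
Uniformly for $|t|\le\ell_n$,
\begin{gather}
\log\frac{\lambda(t)}{\lambda(0)}=-t-\frac{t^2+4\alpha t}{2\gamma}+O\Big(\frac{1+t^2}{\gamma^{3/2}}\Big),\qquad-\frac{\lambda'(t)}{\lambda(t)}=1+O\Big(\frac{1+|t|}\gamma\Big),\label{lt}\\
F=e^{-\lambda}+O((\log n)^{-10}),\qquad F'=-\lambda'e^{-\lambda}+O((\log n)^{-10}).\label{F}
\end{gather}
Moreover,
\begin{equation}\label{tails}
\PP_n(|Z|>\ell_n)\le C(\log n)^{-10},\qquad\int_{|t|>\ell_n}|F-\Lambda|\,dt\le C(\log n)^{-4}.
\end{equation}
\end{prop}

\begin{proof}
Here $L\asymp\sqrt{\log n}$. By Lemmas \ref{count} and \ref{low}, the region $d>\log n$ contributes a fraction $O(1/n)$ to the integrals of $\rho$ over $A_L$ and over $\partial A_L$. On the remaining region write $|z|=R+L+u$.

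In the rightmost case, up to factors $1+O(n^{-1/3})$, the area element on $A_L$ is $2\sqrt{2Ru}\,du$ and the length element on $\partial A_L$ is $\sqrt{2R/u}\,du$. In the radial case the area element is $2\pi R\,du$ and $\partial A_L$ has length $2\pi R$, with the same accuracy. By Proposition \ref{dens}, $\epsilon(L+u)=\epsilon(L)+O(u/L^2)$. For $p\in\{-\frac12,0,\frac12\}$, the substitution $u=s/(2\beta L)$ gives
\begin{multline*}
\int_0^{\log n-L}u^p(1+u/L)^{-b}e^{-2\beta Lu-\beta u^2+O(u/L^2)}\,du\\
=\frac{\Gamma(p+1)}{(2\beta L)^{p+1}}\big(1+c_{p,\beta}L^{-2}+O(L^{-3})\big)
\end{multline*}
for a real constant $c_{p,\beta}$. Hence, for a real constant $c'$,
$$\lambda(t)=\kappa_n(2L)^{-b}e^{-\beta L^2+\epsilon(L)+c'L^{-2}+O(L^{-3})}\times
\begin{cases}\sqrt{2\pi R}\,(2\beta L)^{-3/2},&\vartheta=1,\\2\pi R\,(2\beta L)^{-1},&\vartheta=2,\end{cases}$$
and $\int_{\partial A_L}\rho\,|dw|=2\beta L\lambda(t)(1+O(L^{-2}))$.

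We have $\beta L^2=\gamma/2+t+t^2/(2\gamma)$ and $\epsilon(L(t))-\epsilon(L(0))=O(|t|\gamma^{-3/2})$. This proves \eqref{lt}. Inserting the definition of $\gamma_n^*$ gives
$$\lambda(0)=e^{(\gamma_n^*-\gamma)/2}\Big(\frac{\vartheta\log n}{2\gamma}\Big)^\alpha(1+O(1/\gamma)).$$
Since $\kappa_n\asymp1$, we have $2\gamma_n^*=\vartheta\log n-4\alpha\log\log n+O(1)$. The claims about $\lambda(0)$ follow.

By \eqref{camp}, $Z$ has the density
$$F'(t)=\frac{dL}{dt}\int_{\partial A_L}\rho(w)\,\PP^w(X(A_L)=0)\,|dw|.$$
Let $\nu$ be the normalized measure $\rho\,|dw|$ on $\partial A_L\cap\{d\le\log n\}$. By the computation above, it gives mass at most $C\sqrt{L/R}\le n^{-1/5}$ to each unit disc. Proposition \ref{dec} with $\Theta=\one_{X(A_L)=0}$ yields
$$F'=-\lambda'\,(F+O(\varepsilon_n)),$$
where $\varepsilon_n$ is negligible. Thus $|(Fe^\lambda)'|\le C\varepsilon_n|(e^\lambda)'|$. Also $1-F(\ell_n)\le\lambda(\ell_n)\le C(\log n)^{-10}$. Integrating from $t$ to $\ell_n$ gives
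$$F=e^{-\lambda}\big(1+O((\log n)^{-10})\big)+O(\varepsilon_n).$$
As $|\lambda'|\le C\lambda\le C(\log n)^{10}$, this proves \eqref{F} and the first bound in \eqref{tails}.

The function $\sqrt nS_n$ is symmetric and $1$-Lipschitz in $z$, so Lemma \ref{poin} gives $\Var Z\le4\gamma$. Since $|Z|\le\ell_n$ with probability at least $1/2$, we get $\|Z\|_2\le C\sqrt{\log n}$. Therefore
$$\EE_n(|Z|-\ell_n)_+\le\|Z\|_2\,\PP_n(|Z|>\ell_n)^{1/2}\le C(\log n)^{-4}.$$
The same bound holds for a Gumbel variable, and the second bound in \eqref{tails} follows.
\end{proof}

\subsection{The Berry--Esseen bound and total variation}

Take $\gamma=\gamma_n^*$, so that $Z$ is $Z_n$ or $Y_n$, and write $y=e^{-t}$. By \eqref{l0} and \eqref{lt}, both $\lambda$ and $-\lambda'$ equal $y\big(1+\delta_n+O((1+t^2)/\log n)\big)$ for $|t|\le\ell_n$. For $|s|\le1/2$ we have
\begin{equation}\label{taylor}
e^{-y(1+s)}=e^{-y}(1-sy)+O(s^2y^2e^{-y/2}).
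\end{equation}
Since $\Lambda'=ye^{-y}$ and $\Lambda''=y(y-1)e^{-y}$, \eqref{F} gives
\begin{equation}\label{first}
|F-\Lambda+\delta_n\Lambda'|+|F'-\Lambda'+\delta_n\Lambda''|\le\frac{C(1+t^2)ye^{-y/4}}{\log n}+\frac C{(\log n)^{10}}.
\end{equation}
The right side is $O(1/\log n)$ in both $L^\infty[-\ell_n,\ell_n]$ and $L^1[-\ell_n,\ell_n]$. With \eqref{tails} we conclude that
$$d_{\rm K}=\delta_n\sup\Lambda'+O\Big(\frac1{\log n}\Big),\qquad d_{\rm TV}=\frac{\delta_n}2\int|\Lambda''|\,dt+O\Big(\frac1{\log n}\Big).$$
Both main terms equal $\delta_n/e$. The constant $4\alpha^2/\vartheta$ is $(\beta+3)^2/4$ for $Z_n$ and $(\beta+2)^2/8$ for $Y_n$.

\subsection{The Wasserstein distance}

Integrating \eqref{first} and using \eqref{tails}, we get
$$W_1(\mathcal L(Z),\Lambda)=\delta_n\int\Lambda'\,dt+O\Big(\frac1{\log n}\Big)=\delta_n+O\Big(\frac1{\log n}\Big).$$
This completes the proofs of Theorems \ref{T1} and \ref{T2}.\qed

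\section{The best choice of scaling constants}

Hu and Ma \cite{HM} observed, for Ginibre matrices, that another choice of $\gamma_n$ lowers the error to order $1/\log n$. For maxima of independent normal variables, Hall \cite{Hall} showed that no affine rescaling improves on this order. We prove the same for the Coulomb gas and find the best constant. For $p\in\{1,\infty\}$ put
$$c_p^*=\min_{u,v\in\mathbb R}\big\|(t^2+ut+v)e^{-t-e^{-t}}\big\|_{L^p(\mathbb R)}>0.$$

\begin{thm}\label{T3}
Fix $0<\beta\le2$ and $p\in\{1,\infty\}$. Let $S_n,\alpha,\vartheta$ be as in Section 3, and choose $\gamma$ so that $\lambda(0)=1$. Then
\begin{equation}\label{edge}
\Big\|F-\Lambda-\frac{t^2+4\alpha t}{\vartheta\log n}\Lambda'\Big\|_{L^p(\mathbb R)}=O((\log n)^{-3/2}).
\end{equation}
Moreover,
\begin{equation}\label{best}
\inf_{u\in\mathbb R,\ v>0}\big\|\PP_n(S_n\le u+vt)-\Lambda(t)\big\|_{L^p(dt)}=\frac{c_p^*}{\vartheta\log n}+O((\log n)^{-3/2}).
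\end{equation}
With $p=\infty$ and $\vartheta=1$, \eqref{best} also holds for the largest real part of the eigenvalues of a real Ginibre matrix.
\end{thm}

\begin{proof}
With $\gamma_n^*$ in place of $\gamma$, \eqref{l0} and \eqref{lt} show that the decreasing function $\lambda$ takes the value $1$ at some $t=o(1)$. So the present choice satisfies $\gamma=\gamma_n^*+o(1)$, and Proposition \ref{key} applies. Since $2\gamma=\vartheta\log n+O(\log\log n)$, \eqref{edge} follows from \eqref{lt}--\eqref{taylor}.

The norms in \eqref{best} are exactly the numbers $q^{1/p}\|F(t)-\Lambda(s+qt)\|_{L^p}$ with $s\in\mathbb R$ and $q>0$. By \eqref{edge}, we need only consider choices for which this number is $O(1/\log n)$. The convergence of types theorem then gives $s\to0$ and $q\to1$. In $L^p$,
$$\Lambda(s+qt)=\Lambda(t)+(s+(q-1)t)\Lambda'(t)+O(s^2+(q-1)^2).$$
The functions $\Lambda'$ and $t\Lambda'$ are linearly independent, so $|s|+|q-1|=O(1/\log n)$. For such $s$ and $q$, \eqref{edge} shows that the norm equals
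$$\Big\|\Big(\frac{t^2+4\alpha t}{\vartheta\log n}-s-(q-1)t\Big)\Lambda'\Big\|_{L^p}+O((\log n)^{-3/2}).$$
Minimizing over $s$ and $q$ gives \eqref{best}.

Now take a real matrix with independent standard normal entries. Let $\rho,\lambda,A_L$ refer to the rightmost particle at $\beta=2$. We use \cite[(20), (49), (53), (54)]{CESX}, in the arXiv numbering. These formulas state that, uniformly in a range containing $|t|\le\ell_n$, the probability that $A_L$ contains no nonreal eigenvalue is
$$\big(e^{-\tau}+O(e^{-\sqrt{\log n}/32})\big)^{1/2},\qquad\tau=\int_{A_L}\rho(z)\big(1+O(\min(1,|\Im z|^{-2}))\big)\,d^2z.$$
By Lemma \ref{count}, $\tau=\lambda+O(e^{-L^2})$. The formula of \cite{EKS} bounds the density of real eigenvalues at $x>0$ by
$$\frac{\Gamma(n-1,x^2)}{\sqrt{2\pi}\,\Gamma(n-1)}+\frac{x^{n-1}e^{-x^2/2}}{2^{n/2}\Gamma(n/2)}.$$
Its integral over $x>R+L$ is $O(e^{-cL^2})$. So on $|t|\le\ell_n$ the distribution function of the rescaled largest real part is $e^{-\lambda/2}$, up to a negligible error. Choose $\gamma=\gamma_n+O(1)$ with $\lambda(0)=2$. Then \eqref{lt} gives \eqref{edge} for $p=\infty$, the range $|t|>\ell_n$ being covered by monotonicity. The proof of \eqref{best} is unchanged.
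\end{proof}

\end{document}
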